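# Tight bounds on the sensitivity of restless bandit heuristics to errors in the arm models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heuristics for restless multi-armed bandits are computed from approximate models of the arms. Sinha and Mahajan (2025) bounded the resulting increase in the sub-optimality gap, called the sensitivity. Their bound adds the errors of all $n$ arms and involves joint value functions. For a per-arm error $\theta$ in total variation, its explicit form has order $n^2\theta$. We give bounds in terms of a quantity $B$ that is computed arm by arm and uses the fact that at most $m$ arms are active at a time. It has order $n\theta$ in general, $\sqrt{mn}\,\theta$ for Hellinger errors, and $m\theta$ for relative or quantization errors. The sensitivity of any heuristic is at most $2B$ plus an explicit multiple of its gap in the approximate model. The sensitivity of the Whittle index policy to relative errors is $O(m^2\theta)$, whatever the number of arms. When the approximate arms are finite, every heuristic has a polynomial-time implementation whose sensitivity is at most $2B+\eta$, for any $\eta>0$. Examples show that the constant 2, the dependence of $B$ on $n$ and $m$, and the extra term for unmodified heuristics cannot be improved.

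**Keywords** Restless multi-armed bandits · Model mismatch · Certainty equivalence · Whittle index · Weak optimal transport

## 1 Introduction

A policy for a Markov decision process (MDP) is usually computed from an estimated or simplified model. One can guard against modeling errors by solving a robust MDP (Iyengar, 2005). A cheaper option is certainty equivalence, which treats the approximate model as correct. Its loss is bounded by classical results (Whitt, 1978; Müller, 1997), and Bozkurt et al. (2024) give a recent general treatment.

A restless multi-armed bandit (RMAB) consists of $n$ controlled Markov processes, of which at most $m$ may be activated at a time. Exact optimization is intractable (Papadimitriou & Tsitsiklis, 1999), so one uses a heuristic $\hat\mu$ such as the index policy of Whittle (1988). Sinha and Mahajan (2025) defined the *sensitivity* of $\hat\mu$ as its sub-optimality gap in the true model minus its gap in the approximate model. Their main theorem bounds it by

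$$
3\beta^{\hat\pi^*}+\beta^{\hat\mu},\qquad 
\beta^{\hat\pi}=\frac{\sum_i\varepsilon^i+\gamma\,\rho(\hat V^{\hat\pi})\sum_i\delta^i}{1-\gamma}. \tag{1}
$$

Here $\varepsilon^i$ and $\delta^i$ are the reward and transition errors of arm $i$, $\gamma$ is the discount factor, and $\hat\pi^*$ is optimal for the approximate model. The factor $\rho(\hat V^{\hat\pi})$ is, up to normalization, the span or the Lipschitz constant of a joint value function.

The bound (1) has two weaknesses. It charges for every arm, although a policy can activate only about $m/(1-\gamma)$ arms within the effective horizon. It also depends on the regularity of $\hat V^{\hat\mu}$, which is hard to compute and can be very poor, even for the Whittle index policy. We ask when the number of arms can be replaced by the budget, and whether the dependence on the heuristic can be removed.

The closest related results concern learning or special models. For the average reward criterion, Akbarzadeh and Mahajan (2022) bound the regret of learning the Whittle index policy. Wu et al. (2026) show that plug-in versions of two policies based on linear programming have sample complexity polynomial in $n$. In a stochastic scheduling problem, Moseley et al. (2025) show that the Gittins policy is fragile under multiplicative errors, and they repair it using the error level. These results do not cover arbitrary heuristics for restless arms.

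Our proofs borrow several tools. Subtracting the passive value of an arm is a case of potential-based shaping (Ng et al., 1999). One-sided Lipschitz conditions with state-dependent weights, and the conditional transport costs that go with them, come from concentration of measure (Talagrand, 1995; Marton, 1996; Gozlan et al., 2017). Applying a policy to an internal copy of the system is the "control with a guide" of Krasovskii and Subbotin (1988), and Hong et al. (2023) use virtual arms in RMABs with known dynamics. Changing one coordinate at a time according to estimated conditional expectations follows Mahloujifar and Mahmoody (2019) and Etesami et al. (2020).

Our contributions are as follows.

1. We bound the sensitivity of an arbitrary heuristic without any regularity assumption on its value function. The sum of the arm errors is replaced by a quantity that depends on the budget (Theorem 1).
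2. For index policies, we give a bound that is independent of $n$ under relative errors and vanishes with the error (Theorem 2).
3. We give a polynomial-time implementation of an arbitrary heuristic that satisfies, up to any tolerance, the same sensitivity bound as an optimal policy (Theorem 3).
4. We give examples showing in what sense these bounds are tight.

Section 2 contains the model and the results, and Sect. 3 the examples. The proofs are in Sect. 4, and Sect. 5 concludes.

### 1.1 Notation used

Superscripts index arms, and symbols without an arm index refer to the joint system. We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. For a kernel $p$ and a bounded function $f$, we write $pf(s,a)=\int f(s')\,p(ds'|s,a)$. A maximum over an empty set is zero. All functions and kernels are Borel measurable.

## 2 Problem formulation and main results

### 2.1 Restless multi-armed bandits

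Arm $i\in[n]$ has a Borel state space $\mathsf S^i$, actions $0$ (passive) and $1$ (active), a kernel $p^i$, and a bounded reward $r^i$. A joint action $a\in\{0,1\}^n$ is feasible if $\sum_i a^i\le m$. The joint kernel is $p=\bigotimes_i p^i$ and the joint reward is $r=\sum_i r^i$. For $\gamma\in(0,1)$, the value of a policy $\pi$, which may use randomization and memory, is

$$V^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^t r(S_t,A_t).$$

We write $V^*$ for the optimal value, and $Q^\pi$, $Q^*$ for the action-value functions.

### 2.2 Index policies

An *index policy* assigns a number to each state of each arm and activates the $m$ arms whose current numbers are largest. Ties are broken by a fixed order of the arms. The Whittle index of a state is the activation charge below which the active action is optimal for the arm in isolation, and above which the passive action is optimal. An arm is *indexable* if every state has such a threshold.

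### 2.3 Problem formulation: model mismatch in RMAB

We use the setup of Sinha and Mahajan (2025). Approximate arm $i$ has a compact metric state space $\hat{\mathsf S}^i$, a kernel $\hat p^i$ and a bounded reward $\hat r^i$. An aggregation map $\phi^i:\mathsf S^i\to\hat{\mathsf S}^i$ is given, and $\tilde p^i(\cdot|s,a)$ is the image of $p^i(\cdot|s,a)$ under $\phi^i$. Hats mark quantities of the approximate RMAB.

The distance $d^i$ on $\hat{\mathsf S}^i$ is either its metric (the *Wasserstein case*) or $\mathbb 1\{x\ne y\}$ (the *total variation case*).

**Definition 1** For probability measures $\nu',\nu$ on $\hat{\mathsf S}^i$ and $u\ge0$, let

$$
W_u(\nu'|\nu)=\inf\ \mathbb E\Big[\big(\mathbb E[d^i(X,Y)\mid Y]-u\big)^+\Big],
$$

where the infimum is over couplings with $X\sim\nu'$ and $Y\sim\nu$. The *error profile* $\delta^i(u)$ is the supremum of $W_u(\nu'|\nu)$ over all $(s,a)$, where $(\nu',\nu)$ is the pair $\tilde p^i(\cdot|s,a)$, $\hat p^i(\cdot|\phi^i(s),a)$ in either order. We also set

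$$\delta^i=\delta^i(0),\qquad \varepsilon^i=\sup_{s,a}|r^i(s,a)-\hat r^i(\phi^i(s),a)|.$$

The cost $W_0$ is the Wasserstein distance, or the total variation distance $\sup_C|\nu'(C)-\nu(C)|$. Thus $(\varepsilon^i,\delta^i)$ are the errors in (1), up to a factor of 2 in the normalization of total variation. The profile records how much of the transition error lies above the level $u$.

**Assumption 1** For each $i$ there are constants $L_r^i$ and $L_p^i<1/\gamma$ such that, for all $x,y,a$,

$$
|\hat r^i(x,a)-\hat r^i(y,a)|\le L^i_r\,d^i(x,y),\qquad 
W_0\big(\hat p^i(\cdot|x,a)\,\big|\,\hat p^i(\cdot|y,a)\big)\le L_p^i\,d^i(x,y).
$$

Fix a set of arms $K\subseteq[n]$ and a level $u\ge0$. Both may be chosen to optimize the bounds, subject to the following condition.

**Assumption 2** There is $\lambda\in(0,1/\gamma)$ with the following property. For each $i\notin K$, the laws $\hat p^i(\cdot|x,0)$ and $\hat p^i(\cdot|y,0)$ have a coupling $(X,Y)$, measurable in $(x,y)$, with $d^i(X,Y)\le\lambda\, d^i(x,y)$ almost surely.

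In the total variation case both assumptions always hold, with $L^i_r=\operatorname{span}(\hat r^i)$ and $L_p^i=\lambda=1$. In the Wasserstein case, Assumption 1 is the Lipschitz hypothesis of Proposition 2 of Sinha and Mahajan (2025). Assumption 2 is empty when $K=[n]$.

**Definition 2** A *heuristic* is a deterministic Markov policy $\hat\mu$ for the approximate RMAB. Its gap is $\widehat{\mathrm{Gap}}=\|\hat V^*-\hat V^{\hat\mu}\|_\infty$. If it is implemented in the true model by a policy $\pi$, its *sensitivity* is

$$\mathrm{Sens}(\pi)=\|V^*-V^\pi\|_\infty-\widehat{\mathrm{Gap}}.$$

The implementation covered by (1) is the *direct lifting* $\pi=\hat\mu\circ\phi$.

**Problem 1** Bound $\mathrm{Sens}(\hat\mu\circ\phi)$ tightly in terms of the errors of the arms, and find an efficient implementation whose bound does not depend on $\hat\mu$.

### 2.4 Main results

Define

$$
L^i=\frac{L^i_r}{1-\gamma L^i_p},\qquad b^i=\frac{\varepsilon^i+\gamma L^i\delta^i}{1-\gamma},\qquad k=\frac{m}{1-\gamma\lambda},
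$$

and let $\bar L=\max_{i\notin K}L^i$ and $\bar b=\max_{i\notin K}b^i$. Our bounds are stated in terms of

$$
\mathcal E=ku+\sum_{i\notin K}\delta^i(u),\qquad 
B=\sum_{i\in K}b^i+\frac{2\,(m\bar b+\gamma\bar L\,\mathcal E)}{1-\gamma}. \tag{2}
$$

For $K=[n]$ we get $B=\sum_i b^i$. If $K=\emptyset$ and the profiles vanish at $u$, then $B$ contains no sum over the arms.

Let $\Delta\le1$ be the supremum over $(s,a)$ of the total variation distance between the joint kernels $\tilde p(\cdot|s,a)$ and $\hat p(\cdot|\phi(s),a)$. In the total variation case, $\Delta\le\sum_i\delta^i$.

**Theorem 1** *Under Assumptions 1 and 2, every heuristic satisfies*

$$
\mathrm{Sens}(\hat\mu\circ\phi)\le 2B+\frac{\gamma\Delta}{1-\gamma}\,\widehat{\mathrm{Gap}}. \tag{3}
$$

*The same bound holds for* $\|Q^*-Q^{\hat\mu\circ\phi}\|_\infty-\|\hat Q^*-\hat Q^{\hat\mu}\|_\infty$.

With many arms, $\Delta$ can be close to one even when $\mathcal E$ is small. For index policies we can replace $\Delta$ by $2\mathcal E$.

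**Theorem 2** *In the total variation case, take $K=\emptyset$ and $\lambda=1$. Every index policy, and in particular the Whittle index policy of an indexable approximate model, satisfies*

$$
\mathrm{Sens}(\hat\mu\circ\phi)\le \frac{2-\gamma}{1-\gamma}\,B+\frac{2\gamma\,\mathcal E}{1-\gamma}\,\widehat{\mathrm{Gap}}. \tag{4}
$$

The last term of (3) is unavoidable for the direct lifting (Sects. 3.3 and 3.4). We now describe an implementation that removes it when each $\hat{\mathsf S}^i$ is finite.

Let $\hat h^i$ be the value function of approximate arm $i$ when it is never activated. Let $\tau^i$ be the first time at which arm $i$ is activated. For a Markov policy $\hat\pi$ of the approximate model, put

$$
w^i_{\hat\pi}(y)=\mathbb E_y^{\hat\pi}\big[(\gamma\lambda)^{\tau^i}\big],\qquad (\gamma\lambda)^\infty=0. \tag{5}
$$

**Definition 3** The *guided lifting* of $\hat\mu$ with tolerance $\zeta$ observes $X_t=\phi(S_t)$, keeps a guide state $Y_t\in\hat{\mathsf S}$ with $Y_0=X_0$, and plays $A_t=\hat\mu(Y_t)$. Let $K_t$ consist of $K$ and all arms activated up to and including time $t$. Set $\Psi(z)=\hat V^{\hat\mu}(z)-\sum_{j\notin K_t}\hat h^j(z^j)$ and

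$$
\big(v^j(z),\,c^j\big)=
\begin{cases}
\big(L^j,\ L_p^j\,d^j(X^j_t,Y^j_t)\big), & j\in K_t,\\[2pt]
\big(2L^jw^j_{\hat\mu}(z),\ \lambda\, d^j(X^j_t,Y^j_t)+u\big), & j\notin K_t.
\end{cases}
$$

After $X_{t+1}$ is observed, the coordinates of $Y_{t+1}$ are chosen in the order $i=1,\dots,n$. The score of $\xi\in\hat{\mathsf S}^i$ is

$$
M_i(\xi)=\mathbb E_Z\Big[\Psi(Z)-\sum_{j\le i}v^j(Z)\,d^j(X^j_{t+1},Z^j)-\sum_{j>i}v^j(Z)\,c^j\Big]. \tag{6}
$$

Here $Z^j=Y^j_{t+1}$ for $j<i$, $Z^i=\xi$, and $Z^j\sim\hat p^j(\cdot|Y^j_t,A^j_t)$ independently for $j>i$. The coordinate $Y^i_{t+1}$ is chosen with fresh randomness, without using $X^j_{t+1}$ for $j>i$, so that its expected score is at least $\max_\xi M_i(\xi)-\zeta$.

**Theorem 3** *Suppose Assumptions 1 and 2 hold and each $\hat{\mathsf S}^i$ is finite. For every heuristic and every $\eta>0$, the guided lifting $\pi$ with tolerance $\zeta=(1-\gamma)\eta/n$ satisfies*

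$$
\mathrm{Sens}(\pi)\le 2B+\eta. \tag{7}
$$

*For fixed $\gamma,\lambda,u$ and bounded single-arm constants, each step can be carried out with a number of operations and calls to $\hat\mu$ that is polynomial in $n$, $\max_i|\hat{\mathsf S}^i|$ and $1/\eta$.*

The three theorems are proved in Sect. 4.

### 2.5 Discussion of the results

#### 2.5.1 Comparison with the earlier bound

The coefficient 3 in (1) can be reduced to 1 using Proposition 3 of Sinha and Mahajan (2025), or Lemmas 2 and 3 of Bozkurt et al. (2024). This does not change the order of the bound. For $\hat\mu=\hat\pi^*$ and $K=[n]$, (3) is an arm-by-arm form of those results combined with the Lipschitz estimate of Hinderer (2005), and we do not claim that case as new. The amplification of a planning error by $1/(1-\gamma)$ is also familiar (Singh & Yee, 1994). What is new is the dependence on the budget in (2), the bound for index policies, and the removal of the heuristic from the bound in (7).

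If the joint value functions are available, either term of (3) can be replaced by a joint counterpart. In that form Theorem 1 implies (1); see Remark 1.

#### 2.5.2 What the guided lifting requires

The guided lifting uses only the approximate model, the observed states, the parameters $(K,u)$, and calls to $\hat\mu$. With $K=[n]$, one policy satisfies $\mathrm{Sens}(\pi)\le2\sum_i b^i+\eta$ for all true models simultaneously, with no knowledge of the error levels. The true state spaces may be continuous. The price is memory and online simulation: our implementation uses $O(n^4\eta^{-2}\log(2|\hat{\mathsf S}^i|))$ simulated trajectories per score.

#### 2.5.3 The Gittins index policy for viscous arms

Let $m=1$, and suppose that a passive arm moves a distance of at most $\theta$ per step. Approximate it by an arm that is frozen when passive, and suppose that this arm satisfies Assumption 1. The approximate model is solved by the Gittins index policy (Gittins, 1979), idling when all indices are negative. Take $K=\emptyset$, $\lambda=1$ and $u=\theta$. Theorem 1 shows that the gap of this policy in the true model is at most

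$$\frac{8\gamma\bar L\,\theta}{(1-\gamma)^2}$$

for every $n$. The corresponding bound in Sect. 2.5.4 of Sinha and Mahajan (2025) has order $n\theta$.

### 2.6 Instance independent bounds

**Proposition 1** *Let $K=\emptyset$, $\theta>0$, $q\in[1,\infty]$ and $\varepsilon^i\le\varepsilon$ for all $i$. Suppose that every pair $(\nu',\nu)$ in the definition of the error profiles satisfies one of the following conditions.*

*(a) Some coupling has $\|d^i(X,Y)\|_{L^q}\le\theta$.*

*(b) The distance is discrete, $q=\infty$, and $\nu'\ge(1-\theta)\nu$ (relative error).*

*(c) The distance is discrete, $q=2$, and $\int(\sqrt{d\nu'}-\sqrt{d\nu})^2\le\theta^2/4$ (Hellinger error).*

*Then, for $u=\theta(n/k)^{1/q}$,*

$$
\mathcal E\le2k^{1-1/q}n^{1/q}\theta,\qquad 
B\le\frac{2m(\varepsilon+\gamma\bar L\theta)}{(1-\gamma)^2}+\frac{4\gamma\bar L\,k^{1-1/q}n^{1/q}\,\theta}{1-\gamma}.
$$

The proof is in Sect. 4.6. Table 1 lists the resulting orders. In reading it, note that $\widehat{\mathrm{Gap}}=O(m)$ for every heuristic (Sect. 4.2). In particular, the sensitivity of the Whittle index policy to relative errors is $O(m^2\theta)$.

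**Table 1** Orders of the bounds in the total variation case, for fixed $\gamma$, rewards in $[0,1]$ and $\varepsilon\le\theta$

| Error of each arm | Explicit form of (1) | Index policy, direct | Any heuristic, guided |
|---|---|---|---|
| Total variation $\theta$ | $n^2\theta$ | $n\theta\,(1+\widehat{\mathrm{Gap}})$ | $n\theta$ |
| Hellinger $\theta$ | $n^2\theta$ | $\sqrt{mn}\,\theta\,(1+\widehat{\mathrm{Gap}})$ | $\sqrt{mn}\,\theta$ |
| Relative $\theta$ | $n^2\theta$ | $m\theta\,(1+\widehat{\mathrm{Gap}})$ | $m\theta$ |

When $\hat\mu$ is exactly optimal, applying (1) with the Hamming metric gives $n\theta$ in every row, while Theorem 1 gives the last column.

Quantization falls under (a) with $q=\infty$. Suppose an arm on $[0,1]$ moves from $s$ to $f(s,a,\omega)$, where $\omega$ is noise and $f$ is 1-Lipschitz in $s$. The machine maintenance dynamics of Sinha and Mahajan (2025) have this form. Let $\phi^i$ round to the centers of equal cells of width $\theta$, and let the approximate arm move from $x$ to $\phi^i(f(x,a,\omega))$. Points within $j\theta$ of each other are rounded to points within $j\theta$, for every integer $j$. Using common noise therefore gives (a), with $L_p^i=\lambda=1$.

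## 3 Some illustrative examples

### 3.1 The constant 2 is optimal

Let $n=2m$, and fix any $\varepsilon^i\ge0$ and $\delta^i\in[0,1/2]$. All state spaces are $\{0,1\}$. In the approximate model the next state is uniform, and $\hat r^i(x,a)=x+c\,a\,\mathbb 1\{i\le m\}$ with $c>0$. Thus $L^i=1$. The Whittle index policy activates the first $m$ arms, which is the unique optimal action.

In the true model, let $\sigma=-1$ if arm $i$ receives its Whittle action, and $\sigma=1$ otherwise. The reward is $\hat r^i+\sigma\varepsilon^i$, and the next state is 1 with probability $1/2+\sigma\delta^i$. Comparing with the policy that always activates the last $m$ arms gives

$$\mathrm{Sens}(\hat\mu\circ\phi)\ge2\sum_i b^i-\frac{mc}{1-\gamma}.$$

As $c\to0$, this matches (3) with $K=[n]$.

Every state sequence has positive probability in the approximate model. So an implementation that sees only this model and the states, and that loses nothing when the model is exact, must always take the Whittle action. No such implementation can achieve a constant smaller than 2.

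### 3.2 The dependence on the error profile is optimal

Let $n\ge2m$, and let $D$ be any random variable with values in $[0,1]$. Let $H$ be the expected sum of the $m$ largest among $n-m$ independent copies of $D$.

There are $m$ *jobs*, modeled exactly, with states new, started and done. A passive job is frozen and earns nothing. Activation takes a job from new to started with reward $c-\gamma/(1-\gamma)$, where $c>0$. A second activation takes it to done with reward $1/(1-\gamma)$. A done job stays done and earns nothing.

In the approximate model, each of the other arms has a fixed state $x\in[0,1]$ and reward $ax$. In the true model it has one more state $*$, with zero reward and $\phi^i(*)=0$. From $*$ it moves to a copy of $D$ under either action. With the Euclidean distance, Jensen's inequality gives $\delta^i(u)=\mathbb E(D-u)^+$.

Let $\hat\mu$ be optimal for the approximate model. For $m=1$ it may be taken to be the Gittins index policy. Let $K$ be the set of jobs, let $\lambda=1$, and let $u$ solve $mu=(n-m)\mathbb E(D-u)^+$. We claim that

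$$
\gamma H-mc\le\mathrm{Sens}(\hat\mu\circ\phi)\le2B\le\frac{12\gamma H}{(1-\gamma)^3}. \tag{8}
$$

For the lower bound, start with all jobs new and all other arms at $*$. A job started at time $t$ earns at most $\gamma^tc$, so $\hat\mu$ starts all jobs at time 0. Postponing a job at time 1 costs at least 1, and the freed slot earns at most 1. Hence $\hat\mu\circ\phi$ earns at most $mc+\gamma^2H/(1-\gamma)$. Idling at time 0 and then activating the best $m$ of the other arms earns $\gamma H/(1-\gamma)$.

For the upper bound, we use the threshold argument of Samuel-Cahn (1984). Scan the copies of $D$ and keep those above $u$ until $m$ have been kept. Let $\kappa$ be the probability that $m$ are kept. Each copy is reached with probability at least $1-\kappa$, independently of its value. Therefore

$$H\ge\kappa mu+(1-\kappa)(n-m)\mathbb E(D-u)^+=mu.$$

It follows that $\mathcal E\le2H/(1-\gamma)$. Also $\bar L=1/(1-\gamma)$, and $m\,\mathbb ED\le H$ gives $m\bar b\le\gamma H/(1-\gamma)^2$. Substituting in (2) and applying Theorem 1 proves (8).

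Thus $B$ is tight up to a factor that depends only on $\gamma$, for every law of $D$ and all $n\ge2m$. For instance, let $D=\theta(n/m)^{1/q}\le1$ with probability $m/n$, and $D=0$ otherwise. Then $H\ge mu\ge m^{1-1/q}n^{1/q}\theta/3$, which matches Proposition 1(a). The case $q=1$ shows that $n$ cannot be replaced by $m$ if only the numbers $\delta^i$ are known.

### 3.3 Equality in Theorem 1

Let all state spaces be $\{0,1\}$, and let $r^i(x,a)=\hat r^i(x,a)=a$. Then $B=0$. The next state of arm $i$ is 0 in the approximate model, and it is 1 with probability $\delta^i$ in the true model. Hence $\Delta=1-\prod_i(1-\delta^i)$.

Let $\hat\mu$ activate $m$ arms when all states are 0, and none otherwise. Then $\widehat{\mathrm{Gap}}=m$, and the true gap is $m+\gamma\Delta m/(1-\gamma)$. So (3) holds with equality. The guided lifting of the same heuristic has sensitivity at most $\eta$.

### 3.4 An example in which the Whittle index policy needs a guide

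Let $n=2$ and $m=1$. Both arms have reward $ax$ and the Euclidean distance. Arm 1 has states $\{0,1\}$ and is modeled exactly. It always moves from 0 to 1, and it leaves state 1 exactly when it is activated. Arm 2 has states $\{0,1-\theta,1+\theta\}$, and its motion does not depend on the action. Its nonzero states lead to 0. State 0 leads to $1+\theta$ in the approximate model and to $1-\theta$ in the true model. For small $\theta$, Assumption 1 holds, and $K=[2]$ gives $B=O(\theta)$.

The Whittle index of each state $x$ is $x$. This is immediate when the action does not affect the transition. In state 1 of arm 1, the passive action only delays the future rewards, so activation is optimal exactly when the charge is at most 1.

In the true model, the Whittle index policy alternates between $(1,1-\theta)$ and $(0,0)$. From the first of these states it earns $1/(1-\gamma^2)$. Activating the arms in the order $2,1,2,1,\dots$ earns at least $(1-\theta)/(1-\gamma)$.

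In the approximate model, the policy earns the largest possible reward at time 0, and at least $1-\theta$ in every state other than $(0,0)$. It enters $(0,0)$ only from $(1,1-\theta)$, which can occur only at time 0. Hence $\widehat{\mathrm{Gap}}\le\gamma+2\theta/(1-\gamma)$, and

$$
\mathrm{Sens}(\hat\mu\circ\phi)\ge\frac{\gamma^3}{1-\gamma^2}-\frac{3\theta}{1-\gamma}.
$$

So no valid bound for the direct lifting, including (1), can vanish with the Wasserstein error. Theorem 1 gives $\gamma^2/(1-\gamma)+O(\theta)$, which in the limit exceeds the lower bound by the factor $(1+\gamma)/\gamma$. The guided lifting has sensitivity at most $O(\theta)+\eta$.

## 4 Proof of main results

### 4.1 Roadmap of the proof

We subtract from the value function what the arms outside $K$ would earn if they were never activated. This does not change any gap. The remainder depends on such an arm only to the extent that the arm is activated soon, and the budget limits how many arms can be (Lemma 2). This yields an approximate solution of the true Bellman equation (Proposition 2), and hence an upper bound on $V^*$. Each theorem then follows from a lower bound on the value of the implemented policy.

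### 4.2 Preliminary results

For every bounded function $f$ and every policy $\pi$, telescoping gives

$$
V^\pi(s)=f(s)+\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\big[r(S_t,A_t)+\gamma\, pf(S_t,A_t)-f(S_t)\big]. \tag{9}
$$

Let $h^i$ be the value of true arm $i$ when it is never activated, and let $g^i(s)=r^i(s,1)+\gamma p^ih^i(s,1)-h^i(s)$. Then

$$
r^i(s,a)+\gamma\, p^ih^i(s,a)-h^i(s)=a\,g^i(s),\qquad a\in\{0,1\}. \tag{10}
$$

Define $\hat g^i$ in the same way from the approximate arm. It is the difference of two discounted reward streams of that arm, so $|\hat g^i|\le\operatorname{span}(\hat r^i)/(1-\gamma)$. Applying (9) in the approximate model with $f=\sum_i\hat h^i$ gives $\widehat{\mathrm{Gap}}\le2m\max_i\operatorname{span}(\hat r^i)/(1-\gamma)^2$, as used in Sect. 2.6.

**Lemma 1** *The function $\hat h^i$ is $L^i$-Lipschitz. Moreover, $\|h^i-\hat h^i\circ\phi^i\|_\infty\le b^i$ and $\|g^i-\hat g^i\circ\phi^i\|_\infty\le2b^i$.*

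*Proof* Since $L_r^i+\gamma L_p^iL^i=L^i$, the passive Bellman operator preserves $L^i$-Lipschitz functions. Its fixed point $\hat h^i$ is therefore $L^i$-Lipschitz. Let $e=\|h^i-\hat h^i\circ\phi^i\|_\infty$. For either action,

$$
\big|(r^i+\gamma p^ih^i)(s,a)-(\hat r^i+\gamma\hat p^i\hat h^i)(\phi^i(s),a)\big|\le\varepsilon^i+\gamma L^i\delta^i+\gamma e=(1-\gamma)b^i+\gamma e.
$$

Taking $a=0$ gives $e\le b^i$. Taking $a=1$ then gives the bound on $g^i$. □

Call $w:\hat{\mathsf S}\to[0,1]^n$ a *weight* if $\sum_iw^i\le k$ everywhere. At most $m$ arms have $\tau^i=t$ for each $t$, so every $w_{\hat\pi}$ in (5) is a weight. Let $\hat\pi^*$ be an optimal Markov policy of the approximate model, and define

$$U(x)=\hat V^*(x)-\sum_{i\notin K}\hat h^i(x^i).$$

**Lemma 2** *For all $x,y\in\hat{\mathsf S}$,*

$$
U(y)-U(x)\le\sum_{i\in K}L^id^i(x^i,y^i)+2\bar L\sum_{i\notin K}w^i_{\hat\pi^*}(y)\,d^i(x^i,y^i).
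$$

The proof is in Appendix A.

**Lemma 3** *Fix $(s,a)$ and let $x=\phi(s)$.*

*(a) We have $|\tilde pU(s,a)-\hat pU(x,a)|\le\sum_{i\in K}L^i\delta^i+2\bar L\mathcal E$.*

*(b) In the total variation case with $K=\emptyset$, there is a coupling of $X\sim\tilde p(\cdot|s,a)$ and $Y\sim\hat p(\cdot|x,a)$ with the following property. For every weight $w$, both $\mathbb E\sum_iw^i(Y)d^i(X^i,Y^i)$ and $\mathbb E\sum_iw^i(X)d^i(X^i,Y^i)$ are at most $\mathcal E$.*

*Proof* Let $X$ and $Y$ have these two laws, in either order, with the pairs $(X^i,Y^i)$ independent. By independence, $\mathbb E[d^i(X^i,Y^i)\mid Y]$ equals $D^i:=\mathbb E[d^i(X^i,Y^i)\mid Y^i]$. For a weight $w$ we have $w^iD^i\le w^iu+(D^i-u)^+$. Hence

$$
\mathbb E\sum_{i\notin K}w^i(Y)\,d^i(X^i,Y^i)\le ku+\sum_{i\notin K}\mathbb E(D^i-u)^+. \tag{11}
$$

For (a), choose couplings that approach the infimum in $W_0$ for $i\in K$ and in $W_u$ for $i\notin K$. Take expectations in Lemma 2 and use (11). The two orders give the two signs.

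For (b), use a maximal coupling for each arm. Any coupling of $\nu'$ and $\nu$ satisfies $\mathbb P(X^i=Y^i\in C)\le(\nu'\wedge\nu)(C)$ for all $C$, with equality for a maximal coupling. A maximal coupling therefore minimizes both $\mathbb P(X^i\neq Y^i\mid Y^i)$ and $\mathbb P(X^i\ne Y^i\mid X^i)$ almost everywhere. So it attains $W_u$ in both orders, and (11) applies in both. □

Define

$$
F(s)=U(\phi(s))+\sum_{i\notin K}h^i(s^i),\qquad \Lambda(x,a)=\hat V^*(x)-\hat Q^*(x,a),\qquad G=\hat V^*-\hat V^{\hat\mu}.
$$

Note that $\Lambda\ge0$ and $0\le G\le\widehat{\mathrm{Gap}}$.

**Proposition 2** *For every policy $\pi$ and every state $s$,*

$$
\Big|V^\pi(s)-F(s)+\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\Lambda(\phi(S_t),A_t)\Big|\le B.
$$

*In particular, $V^*\le F+B$.*

*Proof* Let $x=\phi(s)$. By (10) and its analogue for the approximate arms,

$$
\begin{aligned}
r(s,a)+\gamma pF(s,a)-F(s)&=\sum_{i\in K}r^i(s^i,a^i)+\sum_{i\notin K}a^ig^i(s^i)+\gamma\tilde pU(s,a)-U(x),\\
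-\Lambda(x,a)&=\sum_{i\in K}\hat r^i(x^i,a^i)+\sum_{i\notin K}a^i\hat g^i(x^i)+\gamma\hat pU(x,a)-U(x).
\end{aligned}
$$

By Lemma 1, Lemma 3(a) and $\sum_ia^i\le m$, the right sides differ by at most

$$\sum_{i\in K}(\varepsilon^i+\gamma L^i\delta^i)+2m\bar b+2\gamma\bar L\mathcal E=(1-\gamma)B.$$

Now apply (9) with $f=F$. □

### 4.3 Proof of Theorem 1

Let $\pi=\hat\mu\circ\phi$, $x=\phi(s)$ and $a=\hat\mu(x)$. The evaluation equation for $\hat V^{\hat\mu}$ gives

$$
\Lambda(x,a)=G(x)-\gamma\hat pG(x,a)\le G(x)-\gamma\tilde pG(s,a)+\gamma\Delta\,\widehat{\mathrm{Gap}}.
$$

Along a trajectory of $\pi$ in the true model, the expected discounted sum of the first two terms on the right telescopes to $G(\phi(S_0))$. Let $C$ be the right side of (3). Proposition 2 now yields $V^*-V^\pi\le G\circ\phi+C$, which proves (3).

For any feasible action $a$,

$$
0\le(Q^*-Q^\pi)(s,a)=\gamma\,p(V^*-V^\pi)(s,a)\le\gamma\hat pG(x,a)+\gamma\Delta\,\widehat{\mathrm{Gap}}+\gamma C.
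$$

The second claim follows because $\gamma\hat pG=\hat Q^*-\hat Q^{\hat\mu}$ and $\gamma\Delta\,\widehat{\mathrm{Gap}}\le(1-\gamma)C$. □

**Remark 1** The proof also works with $F=\hat V^*\circ\phi$. The joint reward and transition errors are at most $\sum_i\varepsilon^i$ and $\sum_i\delta^i$ (Sinha & Mahajan, 2025, Lemma 3), so Proposition 2 then holds with $\beta^{\hat\pi^*}$ in place of $B$. Independently, $\Delta\,\widehat{\mathrm{Gap}}$ may be replaced by $\rho(G)\sum_i\delta^i$, which also bounds $|\tilde pG-\hat pG|$. Neither replacement uses Assumption 1 or 2. Since $\rho(G)\le\rho(\hat V^*)+\rho(\hat V^{\hat\mu})$, making both gives a bound no larger than (1).

### 4.4 Proof of Theorem 2

Let $U'=U-G=\hat V^{\hat\mu}-\sum_i\hat h^i$. For $a=\hat\mu(x)$,

$$
U'(x)=\sum_ia^i\hat g^i(x^i)+\gamma\hat pU'(x,a). \tag{12}
$$

Fix $x,y$ and let $I=\{i:x^i\ne y^i\}$. Run two copies $X_t,Y_t$ of the approximate model under $\hat\mu$, starting from $x$ and $y$. Let $\sigma$ be the first time at which either copy activates an arm in $I$.

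Suppose the copies agree outside $I$ at a time $t<\sigma$. Both then activate the $m$ highest-ranked arms outside $I$, so their actions agree. We may therefore give the arms outside $I$ identical transitions at every time $t<\sigma$, and take all other transitions to be independent. Under this coupling, the copies agree outside $I$ up to and including time $\sigma$, and they collect the same terms $\hat g^i$ before $\sigma$. By (12) and Lemma 2,

$$
U'(y)-U'(x)=\mathbb E\big[\gamma^\sigma\big(U'(Y_\sigma)-U'(X_\sigma)\big)\big]
\le\mathbb E\Big[\gamma^\sigma\Big(\widehat{\mathrm{Gap}}+2\bar L\sum_{i\in I}w^i_{\hat\pi^*}(Y_\sigma)\Big)\Big],
$$

where the integrands are zero if $\sigma=\infty$.

The time $\sigma$ is the minimum of the first activation times of the arms of $I$ in the two copies. Hence $\mathbb E\gamma^\sigma\le\sum_{i\in I}(w^i_{\hat\mu}(x)+w^i_{\hat\mu}(y))$. Next, define

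$$\bar w(y)=(1-\gamma)\,\mathbb E^{\hat\mu}_y\sum_{t\ge0}\gamma^tw_{\hat\pi^*}(Y_t).$$

This is an average of weights, so it is a weight. Bounding one term by the whole sum gives $\mathbb E[\gamma^\sigma w^i_{\hat\pi^*}(Y_\sigma)]\le\bar w^i(y)/(1-\gamma)$. Therefore

$$
U'(y)-U'(x)\le\sum_i\Big[\widehat{\mathrm{Gap}}\,\big(w^i_{\hat\mu}(x)+w^i_{\hat\mu}(y)\big)+\frac{2\bar L}{1-\gamma}\,\bar w^i(y)\Big]d^i(x^i,y^i).
$$

Taking expectations under the coupling of Lemma 3(b), we obtain

$$
\hat pU'(\phi(s),a)-\tilde pU'(s,a)\le2\Big(\widehat{\mathrm{Gap}}+\frac{\bar L}{1-\gamma}\Big)\mathcal E. \tag{13}
$$

Let $f=F-G\circ\phi=U'\circ\phi+\sum_ih^i$. For $a=\hat\mu(\phi(s))$, combining (10), (12), (13) and Lemma 1 gives

$$
r(s,a)+\gamma pf(s,a)-f(s)\ge-2m\bar b-2\gamma\Big(\widehat{\mathrm{Gap}}+\frac{\bar L}{1-\gamma}\Big)\mathcal E\ge-B-2\gamma\mathcal E\,\widehat{\mathrm{Gap}}.
$$

By (9), $V^{\hat\mu\circ\phi}\ge F-G\circ\phi-(B+2\gamma\mathcal E\,\widehat{\mathrm{Gap}})/(1-\gamma)$. Together with $V^*\le F+B$, this proves (4). □

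### 4.5 Proof of Theorem 3

Write $w=w_{\hat\mu}$, and let $\mathbb E_t$ denote expectation given the history up to $(S_t,Y_t,A_t)$. At a fixed time $t$, abbreviate $(S_t,X_t,Y_t,A_t,K_t)$ to $(s,x,y,a,J)$, and put $d_i=d^i(x^i,y^i)$. Let

$$M_0=\mathbb E_Z\Big[\Psi(Z)-\sum_jv^j(Z)c^j\Big],\qquad Z\sim\hat p(\cdot|y,a).$$

The guide cannot sample from a coupling with the true kernel, because that kernel is unknown. The next lemma shows that maximizing the scores achieves what such a coupling would.

**Lemma 4** *We have*

$$\mathbb E_t\,M_n(Y^n_{t+1})\ge M_0-\sum_{i\in J}L^i\delta^i-2\sum_{i\notin J}L^i\delta^i(u)-n\zeta.$$

*Proof* Fix $i$ and condition further on $(X^j_{t+1},Y^j_{t+1})_{j<i}$. The arms move independently, and the earlier choices did not use $X':=X^i_{t+1}$. So $X'$ still has law $\tilde p^i(\cdot|s^i,a^i)$. Write (6) as

$$M_i(\xi)=f(\xi)-\bar v(\xi)\big(d^i(X',\xi)-c^i\big),$$

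where $\bar v(\xi)=\mathbb E_Z\,v^i(Z)$ with $Z$ as in (6). Neither $f$ nor $\bar v$ depends on $X'$. The mean of $f$ under $\hat p^i(\cdot|y^i,a^i)$ is $M_{i-1}(Y^{i-1}_{t+1})$, read as $M_0$ when $i=1$. Hence, for any coupling of $X'$ with $Z'\sim\hat p^i(\cdot|y^i,a^i)$,

$$
\mathbb E\max_\xi M_i(\xi)\ge\mathbb E M_i(Z')=M_{i-1}(Y^{i-1}_{t+1})-\mathbb E\big[\bar v(Z')\big(d^i(X',Z')-c^i\big)\big]. \tag{14}
$$

If $i\in J$, then $\bar v=L^i$. By the triangle inequality for $W_0$, some coupling has $\mathbb E\,d^i(X',Z')\le\delta^i+c^i$. The last expectation in (14) is then at most $L^i\delta^i$.

If $i\notin J$, then $a^i=0$ and $0\le\bar v\le2L^i$. Couple $X'$ with $\hat X\sim\hat p^i(\cdot|x^i,0)$ so that $D=\mathbb E[d^i(X',\hat X)\mid\hat X]$ satisfies $\mathbb E(D-u)^+\le\delta^i(u)$. The infimum in $W_u$ is attained because the space is finite. Given $\hat X$, draw $Z'$ from the coupling of Assumption 2, independently of $X'$. Then $d^i(X',Z')-c^i\le d^i(X',\hat X)-u$. By conditional independence, the last expectation in (14) is at most

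$$\mathbb E\big[\bar v(Z')(D-u)\big]\le2L^i\delta^i(u).$$

The choice of $Y^i_{t+1}$ loses at most a further $\zeta$. Summing over $i$ proves the lemma. □

For a set $J\supseteq K$, define the potential

$$
\Phi_J(s,y)=\hat V^{\hat\mu}(y)-\sum_{i\in J}\big[L^id_i+b^i\big]+\sum_{i\notin J}\big[h^i(s^i)-\hat h^i(y^i)-2L^iw^i(y)\,d_i\big],
$$

where $d_i=d^i(\phi^i(s^i),y^i)$. Put $K_{-1}=K$.

*Step 1: newly activated arms.* If $i\in K_t\setminus K_{t-1}$, then $w^i(y)=1$. By Lemma 1, the contribution of this arm to $\Phi_{K_{t-1}}(s,y)$ is at most $b^i+L^id_i-2L^id_i$. Its contribution to $\Phi_{K_t}(s,y)$ is $-b^i-L^id_i$. There are at most $m$ such arms, so

$$
\Phi_{K_t}(s,y)\ge\Phi_{K_{t-1}}(s,y)-2m\bar b. \tag{15}
$$

*Step 2: one transition.* With $J=K_t$, the definitions give

$$
\Phi_J(S_{t+1},Y_{t+1})=M_n(Y^n_{t+1})-\sum_{i\in J}b^i+\sum_{i\notin J}h^i(S^i_{t+1}).
$$

Every arm $i\notin J$ is passive at $y$, so $w^i(y)=\gamma\lambda\,\hat pw^i(y,a)$. Using also the evaluation equations for $\hat V^{\hat\mu}$ and $\hat h^i$, we get

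$$
\begin{aligned}
\gamma M_0=\hat V^{\hat\mu}(y)&-\sum_{i\in J}\big[\hat r^i(y^i,a^i)+\gamma L^iL^i_pd_i\big]\\
&-\sum_{i\notin J}\big[\hat h^i(y^i)+2L^iw^i(y)d_i+2\gamma L^iu\,\hat pw^i(y,a)\big].
\end{aligned}
$$

Combine these two identities with Lemma 4, with (10) for $i\notin J$, and with $\sum_iw^i\le k$. This gives

$$
\begin{aligned}
r(s,a)+\gamma\,\mathbb E_t\Phi_J(S_{t+1},Y_{t+1})\ge{}&\hat V^{\hat\mu}(y)-2\gamma\bar L\mathcal E-n\zeta\\
&+\sum_{i\in J}\big[r^i(s^i,a^i)-\hat r^i(y^i,a^i)-\gamma L^iL_p^id_i-\gamma L^i\delta^i-\gamma b^i\big]\\
&+\sum_{i\notin J}\big[h^i(s^i)-\hat h^i(y^i)-2L^iw^i(y)d_i\big].
\end{aligned}
$$

Since $r^i(s^i,a^i)-\hat r^i(y^i,a^i)\ge-\varepsilon^i-L_r^id_i$, each bracket with $i\in J$ is at least $-L^id_i-b^i$. Therefore

$$
r(s,a)+\gamma\,\mathbb E_t\Phi_{K_t}(S_{t+1},Y_{t+1})\ge\Phi_{K_t}(s,y)-2\gamma\bar L\mathcal E-n\zeta. \tag{16}
$$

*Step 3: telescoping.* Combine (15) and (16), multiply by $\gamma^t$, take expectations and sum over $t$. The potential is bounded, so for every initial state $s$,

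$$
V^\pi(s)\ge\Phi_K(s,\phi(s))-\frac{2m\bar b+2\gamma\bar L\mathcal E+n\zeta}{1-\gamma}.
$$

We have $\Phi_K(s,\phi(s))=F(s)-G(\phi(s))-\sum_{i\in K}b^i$. So the right side equals $F(s)-G(\phi(s))-B-\eta$. Together with $V^*\le F+B$, this proves (7). The running time is established in Appendix B. □

### 4.6 Proof of Proposition 1

We show that in each case some coupling gives $D=\mathbb E[d^i(X,Y)\mid Y]$ with $\|D\|_{L^q}\le\theta$. In case (a), this is Jensen's inequality.

In the other two cases, let $f'$ and $f$ be densities of $\nu'$ and $\nu$ with respect to a common measure. A maximal coupling has $D=(1-f'/f)^+(Y)$. In case (b), this is at most $\theta$. In case (c),

$$\mathbb ED^2=\int_{f>f'}\frac{(f-f')^2}{f}\le4\int\big(\sqrt f-\sqrt{f'}\big)^2\le\theta^2.$$

It follows that $\delta^i\le\theta$. If $q=\infty$, then $u=\theta$ and $\delta^i(u)=0$. If $q<\infty$, then $(D-u)^+\le D^qu^{1-q}$ gives $\sum_i\delta^i(u)\le n\theta^qu^{1-q}=ku$. In both cases $\mathcal E\le2ku$, and substituting in (2) completes the proof. □

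## 5 Conclusions

The sensitivity of a restless bandit heuristic has two parts. The first is present even for an optimal policy. It is governed by the budget and the error profiles of the arms, and it need not grow with the number of arms. The second comes from applying a sub-optimal heuristic directly to the observed state. It can persist as the Wasserstein error tends to zero, and a polynomial-time guide removes it.

We have not determined the best power of $1/(1-\gamma)$ in the budget-dependent part of $B$, or whether the last term of (4) is tight. It would also be useful to find a cheaper guide for specific heuristics.

## A Proof of Lemma 2

Run $\hat\pi^*$ in a copy $Y_t$ of the approximate model started at $y$. Apply the same actions $A_t$ to a second copy $X_t$ started at $x$. Given the joint past, let the pairs $(X^i_{t+1},Y^i_{t+1})$ be independent across $i$. Use the coupling of Assumption 2 when $i\notin K$ and $t<\tau^i$, and a $W_0$-optimal coupling otherwise. Optimal couplings can be chosen measurably in their marginals. See Villani (2009, Corollary 5.22) for the Wasserstein case, and use maximal couplings in the total variation case.

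Given the joint past, each copy moves according to $\hat p$. So $Y$ earns $\hat V^*(y)$, and by the Bellman inequality $X$ earns at most $\hat V^*(x)$. Let $R^i_Y$ and $R^i_X$ be the expected discounted rewards of arm $i$ in the two copies. Then

$$
U(y)-U(x)\le\sum_{i\in K}(R^i_Y-R^i_X)+\sum_{i\notin K}\Big[\big(R^i_Y-\hat h^i(y^i)\big)-\big(R^i_X-\hat h^i(x^i)\big)\Big]. \tag{17}
$$

Fix $i$ and write $e_t=d^i(X^i_t,Y^i_t)$. Under the optimal couplings, the conditional mean of $e_{t+1}$ is at most $L_p^ie_t$. If these couplings are used from time $t$ onward, the conditional expected difference of the rewards from then on, discounted to time $t$, is at most

$$L_r^i\sum_{j\ge0}(\gamma L_p^i)^je_t=L^ie_t.$$

For $i\in K$, this gives $R^i_Y-R^i_X\le L^ie_0$.

Now let $i\notin K$ and $\tau=\tau^i$. The arm is passive before $\tau$. Hence the process $\sum_{j<t}\gamma^j\hat r^i(X^i_j,0)+\gamma^t\hat h^i(X^i_t)$, stopped at $\tau$, is a bounded martingale. By optional stopping,

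$$
R^i_X-\hat h^i(x^i)=\mathbb E\Big[\mathbb 1\{\tau<\infty\}\,\gamma^\tau\Big(\sum_{t\ge\tau}\gamma^{t-\tau}\hat r^i(X^i_t,A^i_t)-\hat h^i(X^i_\tau)\Big)\Big].
$$

The same identity holds for $Y$. Subtract the two identities and condition on the past at time $\tau$. The reward sums contribute at most $L^ie_\tau$ by the estimate above. The terms in $\hat h^i$ contribute at most $L^ie_\tau$ by Lemma 1. Finally, $e_\tau\le\lambda^\tau e_0$ almost surely on $\{\tau<\infty\}$. So the $i$th bracket in (17) is at most

$$2L^i\,\mathbb E\big[(\gamma\lambda)^\tau\big]\,e_0\le2\bar L\,w^i_{\hat\pi^*}(y)\,d^i(x^i,y^i).\qquad□$$

## B Implementation of the guided lifting

Each $\hat h^i$ is computed once, by solving a linear system of size $|\hat{\mathsf S}^i|$.

To estimate $M_i(\xi)$, draw $Z$ as in (6) and simulate $\hat\mu$ in the approximate model starting from $Z$. Inside (6), replace $\hat V^{\hat\mu}(Z)$ by the realized discounted reward, and each $w^j_{\hat\mu}(Z)$ by the realized $(\gamma\lambda)^{\tau^j}$. The expression is affine in these quantities, so the result is an unbiased sample. Its absolute value is at most

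$$
C=n\max_j\Big\{\frac{2\|\hat r^j\|_\infty}{1-\gamma}+2L^j\big[(1+\lambda+L_p^j)\max d^j+u\big]\Big\}.
$$

Stop the simulation after $T$ steps, dropping later rewards and later first activations. The sample is still bounded by $C$, and it changes by at most $C\bar\gamma^{\,T}$, where $\bar\gamma=\gamma\max\{1,\lambda\}<1$.

Average $N$ independent samples for each $\xi$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the expected largest error over $\xi$ is at most

$$C\sqrt{2\log(2|\hat{\mathsf S}^i|)/N}+C\bar\gamma^{\,T}.$$

Take the smallest positive integers with $N\ge32C^2\zeta^{-2}\log(2|\hat{\mathsf S}^i|)$ and $C\bar\gamma^{\,T}\le\zeta/4$. The expected largest error is then at most $\zeta/2$. A maximizer of the estimates therefore has expected score at least $\max_\xi M_i(\xi)-\zeta$, as Definition 3 requires.

Since $C=O(n)$ and $\zeta=(1-\gamma)\eta/n$, we have $N=O(n^4\eta^{-2}\log(2|\hat{\mathsf S}^i|))$ and $T=O(\log(2n/\eta))$ for $\eta\le1$. One step of the policy evaluates $\sum_i|\hat{\mathsf S}^i|$ scores. Each score uses $NT$ simulated joint transitions and calls to $\hat\mu$. This proves the last claim of Theorem 3. □

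## References

Akbarzadeh, N., & Mahajan, A. (2022). On learning Whittle index policy for restless bandits with scalable regret. arXiv:2202.03463.

Bozkurt, B., Mahajan, A., Nayyar, A., & Ouyang, Y. (2024). Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813.

Etesami, O., Mahloujifar, S., & Mahmoody, M. (2020). Computational concentration of measure: Optimal bounds, reductions, and more. In *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1907.05401.

Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B, 41*(2), 148–177.

Gozlan, N., Roberto, C., Samson, P.-M., & Tetali, P. (2017). Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis, 273*(11), 3327–3405.

Hinderer, K. (2005). Lipschitz continuity of value functions in Markovian decision processes. *Mathematical Methods of Operations Research, 62*(1), 3–22.

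Hong, Y., Xie, Q., Chen, Y., & Wang, W. (2023). Restless bandits with average reward: Breaking the uniform global attractor assumption. In *Advances in Neural Information Processing Systems*.

Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research, 30*(2), 257–280.

Krasovskii, N. N., & Subbotin, A. I. (1988). *Game-theoretical control problems*. Springer.

Mahloujifar, S., & Mahmoody, M. (2019). Can adversarially robust learning leverage computational hardness? In *Algorithmic Learning Theory*. arXiv:1810.01407.

Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis, 6*(3), 556–571.

Moseley, B., Newman, H., Pruhs, K., & Zhou, R. (2025). Robust Gittins for stochastic scheduling. arXiv:2504.10743.

Müller, A. (1997). How does the value function of a Markov decision process depend on the transition probabilities? *Mathematics of Operations Research, 22*(4), 872–885.

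Ng, A. Y., Harada, D., & Russell, S. (1999). Policy invariance under reward transformations: Theory and application to reward shaping. In *International Conference on Machine Learning* (pp. 278–287).

Papadimitriou, C. H., & Tsitsiklis, J. N. (1999). The complexity of optimal queuing network control. *Mathematics of Operations Research, 24*(2), 293–305.

Samuel-Cahn, E. (1984). Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability, 12*(4), 1213–1216.

Singh, S. P., & Yee, R. C. (1994). An upper bound on the loss from approximate optimal-value functions. *Machine Learning, 16*(3), 227–233.

Sinha, A., & Mahajan, A. (2025). On the sensitivity of restless bandits solutions to uncertainty in the models of the arms. *Annals of Operations Research*. https://doi.org/10.1007/s10479-025-06821-3

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS, 81*, 73–205.

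Villani, C. (2009). *Optimal transport: Old and new*. Springer.

Whitt, W. (1978). Approximations of dynamic programs, I. *Mathematics of Operations Research, 3*(3), 231–243.

Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability, 25*(A), 287–298.

Wu, T., Zurek, M., Wang, W., & Xie, Q. (2026). Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095.
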